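# Recognizing the Interlace Pattern of a Randomly Perturbed Linear Program: A Sharp Bound Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Pyle [14] used the generalized inverse $A^+$ to reduce a linear program and its dual to the search for a non-negative vector in a linear manifold. He carried out the search by alternating projections, which converged slowly. His closing remarks raise the possibility that the "interlace" pattern of an optimal pair, that is, the optimal basis, is approximately correct long before the iterates converge. If this were a general property, the iteration could supply a start for the simplex method.

This paper shows that the property is general once the right-hand side and costs are random, and determines what it costs to obtain the pattern. The matrix $A$, with $n$ columns, is arbitrary and is not perturbed. The bounds and costs receive independent unimodal perturbations of spread $\sigma$ (Definition 2.2). Let $R$ bound the root mean square size of the optimal pair of the perturbed problem, and let $\gamma$ be the fraction of indices allowed to be wrong. The following results are proved.

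(a) With probability exponentially close to 1 in $\gamma n$, *every* feasible pair whose duality gap is at most a constant times $\sigma^2\gamma^3n$ displays the optimal pattern on all but $\gamma n$ indices. The same holds for slightly infeasible pairs when they and the optimal pair obey a norm bound. The exponent 3 is best possible (Sections 3 and 6).

(b) An accelerated intersection projection method reaches this state after $O((R/\sigma)^2\gamma^{-3})$ multiplications by $I-A^+A$. The unaccelerated method needs at most the square of this number. For given $R/\sigma$, neither bound depends on $n$ or on $A$ (Section 4).

(c) For $R\ge30\sigma$ and small $\gamma$, every randomized method which sees $A$ only through such multiplications needs $\Omega((R/\sigma)^2\gamma^{-3})$ of them on some problems of large dimension. Moreover, no number of multiplications independent of $n$ suffices to approximate the optimal pair itself (Section 5).

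Thus the approximate pattern has complexity $\Theta((R/\sigma)^2\gamma^{-3})$, and it is provably cheaper to obtain than an approximate optimal point.

Finite identification by first-order methods is studied in [8] and [13], and for primal-dual methods in [5], [9] and [16]. Those results concern the entire active set, and their bounds involve a smallest nonzero margin or a condition measure of the instance. Spielman and Teng [15] estimate such margins when the matrix is also perturbed. Perturbation of bounds with the matrix held fixed, as practised in simplex codes, is analyzed in [2]. I know of no earlier bound on the fraction of wrong indices that is free of both the dimension and the matrix, nor of a matching lower bound. A cubic relation between excess cost and distance from the optimum was found numerically and heuristically for random matching and travelling salesman problems in [1].

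**2. Notation, definitions and supporting theorems.** Inner products are written $(x,y)$, and $\|\cdot\|$ is the Euclidean norm. The positive and negative parts of $z$ are $z_+$ and $z_-$, so that $z=z_+-z_-$. Let $L$ be the null space of $A$, and let $\Pi=I-A^+A$ be the perpendicular projection onto $L$. With $b=Ad$, the problem is

$$\text{minimize }(c,x)\quad\text{such that}\quad x\in d+L,\quad x\ge0 .$$

(The cost vector maximized in [14] is $-c$.)

<u>Definition 2.1</u>: A *pair* is a vector $z=[x,y]\in\mathbb R^{2n}$ with $x\in d+L$ and $y\in c+L^\perp$. It is *feasible* if $z\geq0$, and *optimal* if also $(x,y)=0$. Its *pattern* is $B(z)=\{i:x_i>y_i\}$. Write $\tilde z=[y,x]$.

Comparing $x_i$ with $y_i$ is the usual way to terminate an interior point method [17].

<u>Definition 2.2</u>: The problem is *$\sigma$-perturbed* if $A$ is fixed and the $2n$ elements of $d$ and $c$ are independent, each with a unimodal density bounded by $1/\sigma$.

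For example, one may take any solvable problem, relax each bound $x_i\geq 0$, and raise each cost, by independent amounts uniform on $[0,\sigma]$. The problem remains solvable. If $A$ has full row rank, the results also cover independent normal noise of standard deviation $\sigma$ in $c$ and $\sigma\|A\|$ in $b$. Indeed, the noise in $b$ is $A\xi$, with $\xi\sim N(0,\sigma^2I)$, plus an independent normal vector on which one may condition.

<u>Definition 2.3</u>: Let $E>0$ and $0<D\le\infty$. A pair is an *$(E,D)$-solution* if

$$\|z\|\le D,\qquad (x,y)\le E,\qquad \|z_-\|\le E/D .$$

An $(E,\infty)$-solution is just a feasible pair with duality gap at most $E$.

Let $z$ and $z'$ be $(E,D)$-solutions for data $d,c$ and $d',c'$, respectively. Then

$$\big((x'-x)-(d'-d),\ (y'-y)-(c'-c)\big)\ge0, \tag{2.1}$$

$$(z_+,\tilde z'_-)\le E,\qquad (z_-,\tilde z'_+)\le E,\qquad \|z_-\|^2\le E. \tag{2.2}$$

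Equality holds in (2.1), but only the inequality will be needed. Relation (2.2) follows from the Schwarz inequality.

Two standard theorems will be used.

<u>Theorem 2.1</u>: If a feasible pair exists, so does an optimal pair $z^*=[x^*,y^*]$, and $x^*$ solves the problem. For almost all $d,c$ for which it exists, $z^*$ is unique, $x^*+y^*>0$, and $B^*=B(z^*)$ is a basis.

<u>Theorem 2.2</u>: Let $N=2000r$, and let $G$ be an $N$ by $r$ matrix of independent standard normal elements. With probability at least $1/2$,

$$\|G\lambda\|_1\ge \tfrac12N\|\lambda\|\quad\text{and}\quad\|G\lambda\|\le3\sqrt N\,\|\lambda\|\qquad\text{for all }\lambda. \tag{2.3}$$

The second inequality is the usual norm estimate and fails with probability at most $e^{-N/2}$. For the first, symmetrization and contraction [7] bound the mean of $\sup_{\|\lambda\|=1}\big|\|G\lambda\|_1-N\sqrt{2/\pi}\big|$ by $4\sqrt{Nr}$, and Markov's inequality applies.

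**3. A cube root law for the interlace pattern.** An approximate pair says little about an index at which $x_i$ and $y_i$ are both small. The first step is to show that no approximate pair has many such indices, even if it is chosen with knowledge of the perturbation. The proof is a quantitative form of Minty's observation [10] that a monotone set meets each set $x+y=\text{const}$ at most once. A related use of Lipschitz parametrizations to prove generic nondegeneracy appears in [6].

<u>Lemma 3.1</u>: Let the problem be $\sigma$-perturbed. Fix $E$, $D$ and a set $J$ of $j$ indices. The probability that some $(E,D)$-solution satisfies $\sum_{i\in J}(x_i^2+y_i^2)\le E$ is at most

$$\left(\frac{67}{\sigma}\sqrt{\frac Ej}\right)^{j}.$$

Proof: The event is semialgebraic in $d,c$, hence measurable. Fix the elements of $d$ and $c$ outside $J$, and fix $s=d_J+c_J$. Suppose the event occurs for two such sets of data, with witnesses $z$ and $z'$. Then $d'-d=h$ and $c'-c=-h$, where $h$ is supported on $J$. With $\Delta x=x'-x$ and $\Delta y=y'-y$, relation (2.1) gives

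$$\|h\|^2\le(\Delta x,\Delta y)+(\Delta x-\Delta y,\,h).$$

By (2.2),

$$(\Delta x,\Delta y)=(x,y)+(x',y')-(z,\tilde z')\le4E .$$

Also $\|(\Delta x-\Delta y)_J\|\le2\sqrt{2E}$. Thus $\|h\|^2\le4E+2\sqrt{2E}\,\|h\|$, whence $\|h\|<4\sqrt E$. For each $s$, the values of $d_J$ for which the event occurs therefore lie in a ball of radius $4\sqrt E$. Its volume is at most

$$V=(2\pi e/j)^{j/2}(4\sqrt E)^j .$$

Let $f$ and $g$ be the densities of $d_i$ and $c_i$, translated so that both modes are at 0. If $u+v=t$, then one of $u,v$ lies on the same side of 0 as $t/2$ and at least as far from 0. Hence

$$f(u)g(v)\le\sigma^{-1}\big(f(t/2)+g(t/2)\big).$$

The right side has integral $4/\sigma$ with respect to $t$. Integrating first over $d_J$ and then over $s$ bounds the probability by $(4/\sigma)^jV$. Finally, $16\sqrt{2\pi e}<67$. ∎

<u>Theorem 3.1</u>: Let the problem be $\sigma$-perturbed. Fix $E$, $D$ and an integer $1\le j\le n$. Except on an event of probability at most

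$$\left(\frac{200\,n\sqrt E}{\sigma\, j^{3/2}}\right)^{j}, \tag{3.1}$$

every $(E,D)$-solution $z$ and every optimal pair $z^*$ with $\|z^*\|\le D$ satisfy

$$|B(z)\,\triangle\, B(z^*)|<7j .$$

Proof: Put $\delta=\sqrt{E/j}$, and call $i$ *undecided* for a pair if $x_i^2+y_i^2\le\delta^2$. There are at most $(en/j)^j$ sets $J$ of size $j$, and $67e<200$. By Lemma 3.1, outside an event of probability at most (3.1), every $(E,D)$-solution has fewer than $j$ undecided indices. This applies to both $z$ and $z^*$.

Relation (2.1), with identical data, gives $(z,\tilde z^*)\le(x,y)\le E$. By (2.2),

$$(z_+,\tilde z^*)\le2E. \tag{3.2}$$

Let $i\in B(z^*)\setminus B(z)$ be undecided for neither pair. Then $x_i^*>\delta$ and $y_i\ge x_i$. Consequently $y_i>\delta/\sqrt2$ or $x_i<-\delta/\sqrt2$. In the first case $i$ contributes more than $\delta^2/\sqrt2$ to the left side of (3.2). In the second it contributes more than $\delta^2/2$ to $\|z_-\|^2$, which is at most $E$. The same alternative holds for $i\in B(z)\setminus B(z^*)$, with $x$ and $y$ exchanged.

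There are at most $2\sqrt2\,j$ indices of the first kind and $2j$ of the second. Fewer than $2j$ indices are undecided for one of the two pairs, so the total is less than $7j$. ∎

The number of wrong indices is thus of order at most $1+(n^2E/\sigma^2)^{1/3}$. Taking $j=\lfloor\gamma n/7\rfloor\ge\gamma n/14$ gives the form needed below.

<u>Corollary 3.1</u>: Let the problem be $\sigma$-perturbed, let $7/n\le\gamma\le1$, fix $D$, and put $E=10^{-9}\sigma^2\gamma^3n$. With probability at least $1-2^{-\gamma n/14}$, every $(E,D)$-solution and every optimal pair of norm at most $D$ have patterns differing in fewer than $\gamma n$ indices.

**4. Intersection projection methods.** Put $\bar d=A^+b=(I-\Pi)d$ and $\bar c=\Pi c$. Every pair satisfies $(x,y)=(x,\bar c)+(y,\bar d)$. The pairs with $(x,y)=0$ therefore form a linear manifold $F$. This is the system of [14, Theorem 3.1] with its auxiliary unknown eliminated. The perpendicular projection onto $F$ is

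$$P_F[x,y]=[\Pi x+\bar d,\ (I-\Pi)y+\bar c]-\frac{(x,\bar c)+(y,\bar d)}{\|\bar c\|^2+\|\bar d\|^2}\,[\bar c,\bar d],$$

which costs two multiplications by $\Pi$. Three iterations will be considered.

<u>Method I</u>: Start from $z^{(0)}=P_F0$ and put $z^{(k+1)}=P_F\,z^{(k)}_+$.

<u>Method II</u>: This is Method I with Nesterov's acceleration [12]. Start from $v^{(0)}=z^{(0)}=P_F0$, let $\eta_k=2/(k+2)$, and put

$$m^{(k)}=(1-\eta_k)z^{(k)}+\eta_kv^{(k)},\qquad z^{(k+1)}=P_F\,m^{(k)}_+,\qquad v^{(k+1)}=v^{(k)}+\frac{z^{(k+1)}-m^{(k)}}{\eta_k}.$$

<u>Method III</u>: This is the homogeneous iteration exactly as given in [14]. Let $P$ project perpendicularly onto the space of vectors $\zeta=[X,Y,\alpha^+,\alpha^-]\in\mathbb R^{2n+2}$ which satisfy, for some scalar $\mu$,

$$\|\bar d\|X\in\mu d+L,\qquad\|\bar c\|Y\in\mu c+L^\perp,\qquad\frac{(Y,\bar d)}{\|\bar d\|}=-\frac{(X,\bar c)}{\|\bar c\|}=\alpha^+-\alpha^- .$$

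As in [14], $\bar d$ and $\bar c$ are assumed nonzero. Start from the vector of ones and put $\zeta^{(k+1)}=P\zeta^{(k)}_+$. When the scalar $\mu_k$ belonging to $\zeta^{(k)}$ is positive, put $z^{(k)}=\mu_k^{-1}\big[\|\bar d\|X,\|\bar c\|Y\big]$. This pair lies in $F$.

<u>Theorem 4.1</u>: Let the problem be $\sigma$-perturbed, let $R>0$ and $7/n\le\gamma\le1$, and put

$$k_0=4\cdot10^9\,(R/\sigma)^2\gamma^{-3}.$$

With probability at least $1-2^{-\gamma n/14}$, the following holds. If there is an optimal pair with $\|z^*\|\le R\sqrt n$, then $|B(z^{(k)})\,\triangle\,B^*|<\gamma n$

(I) in Method I, for all $k\ge k_0^2$;

(II) in Method II, for all $k\ge k_0$;

(III) in Method III, for all $k\ge k_0^2$ at which $\mu_k\ge\max(\|\bar d\|,\|\bar c\|)/R$.

Proof: Apply Corollary 3.1 with $D=2R\sqrt n$, so that $E/D=D/k_0$. Since $z^{(k)}\in F$, it suffices to show that $\|z^{(k)}\|\le D$ and $\|z^{(k)}_-\|\le D/k_0$. In Methods I and II, $\|z^{(0)}-z^*\|\le\|z^*\|\le D/2$.

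(I) The two projections give

$$\|z^{(k+1)}-z^*\|^2\le\|z^{(k)}-z^*\|^2-\|z^{(k)}_-\|^2,$$

$$\|z^{(k+1)}_-\|\le\|z^{(k+1)}-z^{(k)}_+\|\le\|z^{(k)}_-\|.$$

Hence $\|z^{(k)}\|\le D$ and $\|z^{(k)}_-\|\le D/(2\sqrt{k+1})$.

(II) The function $\phi(z)=\frac12\|z_-\|^2$ is convex, its gradient is 1-Lipschitz, and $z-\nabla\phi(z)=z_+$. The projected gradient inequality [3, Lemma 2.3] gives, for $u\in F$,

$$\phi(z^{(k+1)})\le\phi(u)+\tfrac12\|u-m^{(k)}\|^2-\tfrac12\|u-z^{(k+1)}\|^2 .$$

Take $u=(1-\eta_k)z^{(k)}+\eta_kz^*$. Since $z^{(k+1)}=(1-\eta_k)z^{(k)}+\eta_kv^{(k+1)}$,

$$\frac{\phi(z^{(k+1)})}{\eta_k^2}+\tfrac12\|v^{(k+1)}-z^*\|^2\le\frac{1-\eta_k}{\eta_k^2}\,\phi(z^{(k)})+\tfrac12\|v^{(k)}-z^*\|^2 .$$

Now $\eta_0=1$ and $(1-\eta_k)/\eta_k^2\le1/\eta_{k-1}^2$. By induction, $\|z^{(k)}_-\|\le D/(k+1)$ and $\|v^{(k)}-z^*\|\le D/2$ for $k\ge1$. As $z^{(k)}$ is a convex combination of $v^{(1)},\dots,v^{(k)}$, also $\|z^{(k)}\|\le D$.

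(III) Repeat the argument of (I), beginning at $\zeta^{(1)}$, with the range of $P$ in place of $F$ and 0 in place of $z^*$. This gives $\|\zeta^{(k)}\|\le2\sqrt n$ and $\|\zeta^{(k)}_-\|\le2\sqrt{n/k}$. The condition on $\mu_k$ then yields $\|z^{(k)}\|\le D$ and $\|z^{(k)}_-\|\le D/\sqrt k$. ∎

The proviso in (III) can be checked during the computation. It guards against the vector $[0,0,1,1]$, which is always a non-negative fixed point of $P$ and carries no information.

<u>Corollary 4.1</u>: Suppose $|B(z)\,\triangle\,B^*|<\gamma n$. Choose a maximal independent set of columns of $A$ with indices in $B(z)$, and extend it to a basis $B$. Then $B$ is fewer than $\gamma n$ column exchanges from $B^*$.

Proof: The columns in $B(z)\cap B^*$ are independent, so the extension adds at most $|B^*\setminus B(z)|$ columns. Thus $|B\setminus B^*|\le|B(z)\setminus B^*|+|B^*\setminus B(z)|$. ∎

**5. A lower bound for all methods.** It will now be shown that Method II is optimal up to a constant factor.

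<u>Definition 5.1</u>: A *$k$-product method* is any randomized procedure which is given $d$ and $c$, obtains $\Pi v$ for at most $k$ adaptively chosen vectors $v$, and then returns an answer. Its other computations are unrestricted.

One may always take $A=I-\Pi$. The lower bound therefore also covers methods which multiply by $A$, $A^T$ and $A^+$.

<u>Theorem 5.1</u>: There are absolute constants $c_0,\gamma_0>0$ with the following property. Let $R\ge30\sigma$, $0<\gamma\le\gamma_0$ and

$$k\le c_0\,(R/\sigma)^2\gamma^{-3}.$$

For arbitrarily large $n$ and every $k$-product method, there is a $\sigma$-perturbed problem in $n$ variables, solvable with probability 1, on which with probability at least $1/3$ both $\|z^*\|\le R\sqrt n$ and the method fails. Failure means

(i) $|\hat B\,\triangle\,B^*|>\gamma n$, if the method returns a set $\hat B$;

(ii) $\|\hat z-z^*\|>\frac12\sigma\sqrt n$, if the method returns a vector $\hat z$.

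Conclusion (ii) does not involve $\gamma$. Letting $\gamma\to0$ shows that it holds for *every* $k$, already with $R=30\sigma$.

The construction has two parts. The first is a small problem whose basis is very sensitive to a parameter, although its optimal value is on average very insensitive. The second hides the parameter in the determinant of an orthogonal matrix. Lower bounds for matrix-vector methods go back to Nemirovsky (see [11]). The use of an invariant random matrix, which retains its invariance after each query, follows the approach of [4].

The first lemma will show that a random basis matrix remains ill conditioned even after it has been selected by optimization.

<u>Lemma 5.1</u>: Let $M$ be an $r$ by $r$ matrix of independent standard normal elements, $r\ge3$, and let $u,v$ be fixed nonzero vectors. With $\|\cdot\|_F$ the Frobenius norm,

$$\mathbb E\big[\,\|M^{-1}\|_F^{-2}\ \big|\ M^{-1}u,\ M^{-T}v\,\big]\le\frac3{r-2}.$$

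Proof: By orthogonal invariance, take $u$ and $v$ to be multiples of the first unit vector. With $W$ of order $r-1$, write

$$M=\begin{bmatrix}s+h^TWf&h^TW\\ Wf&W\end{bmatrix},\qquad M^{-1}=\begin{bmatrix}1/s&-h^T/s\\-f/s&W^{-1}+fh^T/s\end{bmatrix}.$$

The conditioning fixes exactly $s$, $f$ and $h$. The change of variables has Jacobian $(\det W)^2$, so the conditional density of $W$ is proportional to

$$(\det W)^2\exp\Big(-\tfrac12\big[\|W\|_F^2+\|Wf\|^2+\|W^Th\|^2+(s+h^TWf)^2\big]\Big).$$

Choose an orthonormal basis $e_1,\dots,e_{r-1}$ with $h$ parallel to $e_1$, and put $W_i=W^Te_i$. Let $i\ge2$, and condition also on all $W_l$ with $l\ne i$. If $\nu$ is a unit vector normal to these, the density of $W_i$ is proportional to

$$(W_i,\nu)^2\exp\big(-\tfrac12\|W_i\|^2-\tfrac12(W_i,f)^2\big).$$

Thus $\vartheta_i=(W_i,\nu)$ has a centered normal law of variance at most 1, reweighted by its square. It follows that $\mathbb E\,\vartheta_i^2\le3$.

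For $i\ge2$ the vector $(W^{-1}+fh^T/s)e_i=W^{-1}e_i$ has norm $1/|\vartheta_i|$. Therefore

$$\|M^{-1}\|_F^2\ge\sum_{i=2}^{r-1}\vartheta_i^{-2}\ge(r-2)^2\Big/\sum_{i=2}^{r-1}\vartheta_i^2 .$$

Take reciprocals and expectations. ∎

<u>Definition 5.2</u>: Let $r\ge3$, $N=2000r$ and $t=N^{-3/2}$. A *block* consists of the following independent data: a matrix $G$ as in Theorem 2.2, conditioned to satisfy (2.3); standard normal vectors $a,g\in\mathbb R^N$; and vectors $c^+,c^-$ uniform on $[1,2]^N$. The block problem with *offset* $a'$ is

$$\text{minimize }(c^+,x^+)+(c^-,x^-)\quad\text{such that}\quad x^+-x^-=a'+G\lambda,\quad x^\pm\ge0,\quad\lambda\in\mathbb R^r .$$

Its dual vectors are $y^\pm=c^\pm\mp w$ with $G^Tw=0$. Dual feasibility implies $|w_i|\le2$.

<u>Lemma 5.2</u>: There is an absolute constant $c_1>0$ such that:

(a) for every offset $a'$, an optimal solution satisfies $\|[x^+,x^-]\|\le19\|a'\|$;

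(b) for each of the offsets $a$ and $a+tg$, the optimal $w$ satisfies $|\mathbb E\,(g,w)|\le2tN$;

(c) the optimal patterns for these two offsets differ with probability at least $c_1$.

Proof: (a) At an optimum, $x^\pm=\rho_\pm$ with $\rho=a'+G\lambda$. Comparison with $\lambda=0$ gives $\|\rho\|_1\le2\|a'\|_1$, so $\|G\lambda\|_1\le3\|a'\|_1$. By (2.3),

$$\|\lambda\|\le6\|a'\|/\sqrt N \tag{5.1}$$

and $\|G\lambda\|\le18\|a'\|$.

(b) For the offset $a$ the expectation is 0. For $a'=a+tg$, use $\mathbb E[g\mid a']=ta'/(1+t^2)$ and $|w_i|\le2$.

(c) Almost surely the optimal pattern is described by a set $Z$ of $r$ indices on which $\rho$ vanishes, together with the signs $\varepsilon_i$ of the other $\rho_i$. For a proposed $(Z,\varepsilon)$, let $M=G_Z$ be the corresponding rows of $G$. For $i\notin Z$ put $w_i=c_i^+$ if $\varepsilon_i=1$ and $w_i=-c_i^-$ otherwise. Put also

$$\lambda=-M^{-1}a_Z,\qquad w_Z=-M^{-T}G_{Z^c}^Tw_{Z^c}.$$

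Apart from a null set, the proposal is optimal for the offset $a$ exactly when

$$-c^-_i<w_i<c_i^+\quad(i\in Z),\qquad\varepsilon_i\big(a_i+(G\lambda)_i\big)>0\quad(i\notin Z). \tag{5.2}$$

Given $a$, $c^\pm$ and $G_{Z^c}$, these conditions involve $M$ only through one product with $M^{-1}$ and one with $M^{-T}$. Apply Lemma 5.1 to each proposal and sum over proposals. Conditioning on (2.3) costs at most a factor 2, so the optimal $M$ satisfies $\mathbb E\|M^{-1}\|_F^{-2}\le6/(r-2)$. By Markov's inequality and (5.1), with probability at least $0.98$,

$$\|M^{-1}\|_F^2\ge(r-2)/600\qquad\text{and}\qquad\|\lambda\|\le60 .$$

Put $\lambda'=-M^{-1}g_Z$. The vector $g$ is independent of everything used so far, and conditionally $\mathbb E\|\lambda'\|^4\le3\|M^{-1}\|_F^4$. By the Paley–Zygmund inequality, $\|\lambda'\|^2\ge\frac12\|M^{-1}\|_F^2$ with conditional probability at least $1/12$.

Suppose all these events occur. By (2.3) and the Schwarz inequality, at least $N/144$ indices satisfy $|(G\lambda')_i|\ge\|\lambda'\|/4$. Discard the $N/2000$ indices in $Z$, and the at most $N/3000$ indices with $|(G\lambda)_i|>10^4$. At least $N/200$ remain. Replacing $g$ by $-g$ preserves these events and indices and reverses $G\lambda'$. Hence, with probability at least $1/25$, there is a set $S$ of at least $N/400$ indices outside $Z$ on which

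$$|(G\lambda)_i|\le10^4,\qquad-t\,\varepsilon_i(G\lambda')_i\ge c_2/N,$$

where $0<c_2\le1$ is absolute.

Now condition on $G$, $c^\pm$, the optimal $(Z,\varepsilon)$, $a_Z$ and $g_Z$. These determine $S$. By (5.2), the remaining $a_i$ are independent standard normal variables, each conditioned on $\varepsilon_i\rho_i>0$. The remaining $g_i$ are independent standard normal variables. For $i\in S$, the density of $\varepsilon_i\rho_i$ on $[0,1]$ is bounded below by an absolute constant. The events

$$\varepsilon_i\rho_i<c_2/N\ \text{ and }\ \varepsilon_ig_i\le0\qquad(i\in S)$$

are therefore independent, each with probability at least $c_3/N$ for an absolute $c_3>0$. One of them occurs with probability at least $1-e^{-c_3/400}$.

If the pattern remained optimal at $a+tg$, its residual there would be $\rho+t(g+G\lambda')$. Each of the displayed events gives this vector an element of the wrong sign. ∎

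To hide the parameter, let $K\ge2$ and let $U$ be uniformly (Haar) distributed on the orthogonal matrices with rows and columns $0,\dots,K$. For $v\in\mathbb R^{K+1}$ and $v'=Uv$, define

$$p_0=v_0,\quad q_0=v_0',\qquad p_i=\frac{v_i-v_i'}{\sqrt2},\quad q_i=\frac{v_i+v_i'}{\sqrt2}\quad(1\le i\le K). \tag{5.3}$$

Almost surely $U$ fixes no nonzero vector with $v_0=0$. Then $v\mapsto p$ is invertible, and $q=Hp$ for a matrix $H$ determined by $U$. Put $\tau=H_{00}$, and let $e_0$ be the unit vector with index 0.

<u>Lemma 5.3</u>: (a) $\tau=(-1)^K\det U$.

(b) $\|H^Te_0\|=\|He_0\|$, and $\|He_0\|^2\le4\cdot10^4K$ with probability at least $0.99$.

(c) Given the results of at most $K$ adaptively chosen products with $U$ or $U^T$, the values $\tau=1$ and $\tau=-1$ are equally likely.

Proof: (a) Let $\hat v$ correspond to $p=e_0$. Then $\hat v_0=1$, and $U\hat v$ agrees with $\hat v$ except that its element 0 is $\tau$. Since $U$ preserves length, $\tau=\pm1$. The matrix $U'=\operatorname{diag}(\tau,1,\dots,1)\,U$ fixes $\hat v$ and fixes no nonzero vector with $v_0=0$. Its fixed space is thus a line, which forces $\det U'=(-1)^K$.

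(b) Put $\hat q=He_0$. In the variables (5.3), the identity $(Uv,U\hat v)=(v,\hat v)$ reads

$$\tau q_0=p_0+\sum_{i\ge1}p_i\hat q_i .$$

So row 0 of $H$ has the same norm as column 0.

Given $\tau$, the law of $U'$ is invariant under orthogonal conjugation. Hence $\omega=\pm\hat v/\|\hat v\|$, with a random sign, is uniform on the sphere. Now $\|\hat q\|^2\le2\|\hat v\|^2=2/\omega_0^2$. The density of $\omega_0$ is at most $\sqrt{K/2\pi}$, so $|\omega_0|\le0.01/\sqrt{K}$ has probability less than $0.01$.

(c) The products specify $U$ on a subspace $V$ of dimension at most $K$. By induction on their number, the conditional law of $U$ is uniform on the orthogonal matrices with this restriction to $V$. (Use right invariance for a product with $U$, and left invariance for a product with $U^T$.) Right multiplication by a reflection fixing $V$ preserves this law and reverses the determinant. ∎

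Proof of Theorem 5.1: By scaling, take $\sigma=1$. Let $\gamma_0=c_1/36000$, and put

$$r=\Big\lfloor\frac{c_1}{12000\,\gamma}\Big\rfloor,\qquad N=2000r,\qquad K=\lfloor10^{-6}R^2N^3\rfloor .$$

Then $r\ge3$ and $\gamma\le c_1/(6N)$. If $c_0$ is small enough, $2k+2\le K$.

Take $\ell$ independent blocks, indexed by $j$, and an independent matrix $U$. Put $\Lambda=\sqrt\ell/N$ and $n=2\ell N+4K+6$. Below, $o(\cdot)$ refers to convergence in probability as $\ell\to\infty$ with $N$ and $K$ fixed.

*The problem.* The variables are $s^\pm,u^\pm\in\mathbb R^{K+1}$, $f^\pm\in\mathbb R$, and $x_j^\pm\in\mathbb R^N$. Let $L$ consist of the vectors for which, for some $p$ and $\lambda_1,\dots,\lambda_\ell$, with $\theta=(Hp)_0/\Lambda$,

$$s^+=-s^-=p,\qquad u^+-u^-=2Hp,\qquad f^+-f^-=\sqrt n\,\theta,\qquad x_j^+-x_j^-=G_j\lambda_j+\tfrac12\theta\, t g_j . \tag{5.4}$$

All costs are uniform on $[1,2]$. The elements of $d$ belonging to $s^\pm,u^\pm,f^\pm$ are uniform on $[1,2]$, except that those of $s_0^\pm$ are shifted by $\mp\Lambda$. The parts of $d$ belonging to $x_j^+$ and $x_j^-$ are normal with covariance $\frac12I$ and means $\frac12tg_j$ and $0$. Their difference is $a_j+\frac12tg_j$, with $a_j$ standard normal.

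For fixed $U$, $G_j$ and $g_j$, this problem is 1-perturbed. It has a primal feasible point with $p=\Lambda e_0$, and $y=c$ is dual feasible. So it is solvable.

*What the method learns.* Give the method everything except $U$. Let $L'$ be defined by (5.4) with $\theta$ a free parameter. By (5.3), $L'$ is the orthogonal sum of a known space and the image of the graph of $U$ under a known multiple of an isometry. The projection onto that graph is

$$\frac12\begin{bmatrix}I&U^T\\U&I\end{bmatrix}.$$

So the projection $\Pi'$ onto $L'$ can be applied using two products with $U$ or $U^T$. The space $L$ is cut from $L'$ by the known equation $(f^+-f^-)/\sqrt n=(u_0^+-u_0^-)/(2\Lambda)$. If $\nu$ is the normal vector of this equation, then

$$\Pi=\Pi'-\frac{(\Pi'\nu)(\Pi'\nu)^T}{\|\Pi'\nu\|^2}.$$

The method can thus be simulated with $2k+2\le K$ products. By Lemma 5.3(c), $\tau$ is a fair sign independent of the blocks, the data and the answer, taken together.

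*The optimal pattern.* The constraints $s^\pm\ge0$ force $\|p-\Lambda e_0\|_\infty\le2$. Hence $\theta=\tau+o(1)$ at the optimum. The part of $z^*$ belonging to block $j$ is optimal for that block with offset $a_j+\frac12(1+\theta)tg_j$.

The inequalities (5.2) are strict, so each block almost surely has intervals about $\theta=\pm1$ on which its pattern and its vector $w_j$ are constant. Let $\epsilon_j>0$ be a common radius for these intervals. For fixed $\epsilon$, the average of $(1+\|g_j\|_1)\mathbf 1\{\epsilon_j<\epsilon\}$ over the blocks tends to its mean, and this mean tends to 0 with $\epsilon$. Replacing $\theta$ by $\tau$ therefore alters only $o(\ell)$ block patterns, and alters $\sum_j(g_j,w_j)$ by $o(\ell)$.

Let $B^{+1}$ and $B^{-1}$ be the combined block patterns at $\theta=1$ and $\theta=-1$. They do not depend on $U$. By Lemma 5.2(b),(c) and the law of large numbers,

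$$|B^*\triangle B^\tau|=o(\ell),\qquad|B^{+1}\triangle B^{-1}|\ge(c_1-o(1))\ell,\qquad\Big|\sum_j(g_j,w_j)\Big|\le(2tN+o(1))\ell . \tag{5.5}$$

*The size of the optimal pair.* Consider a couple of variables, marked $+$ and $-$, other than $s_i^\pm$. Only their difference is constrained, so $y^*-c$ has the form $(-w,w)$ on the couple, with $|w|\le2$. Both dual elements are at most 4, and one primal element is zero.

Orthogonality of $y^*-c$ to (5.4) determines the remaining dual elements:

$$y^*_{s^+}-y^*_{s^-}=c_{s^+}-c_{s^-}+2H^Tw_u+\frac{\Phi}{\Lambda}H^Te_0,\qquad\Phi=\sqrt n\,w_f+\frac t2\sum_j(g_j,w_j).$$

Since $t^2N\ell=\Lambda^2$, relation (5.5) gives $|\Phi|\le(1+o(1))\Lambda^2$. Each sum $s_i^++s_i^-$ lies in $[2,4]$, so one of the two corresponding dual elements is zero. The dual $s$ part therefore has norm at most $(1+o(1))\Lambda\|He_0\|$, and the primal $s$ part is bounded.

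The primal $u$ part has norm $(2+o(1))\Lambda\|He_0\|$, and the primal $f$ part has norm $(1+o(1))\sqrt n$. By Lemma 5.2(a), the primal block parts have squared norm at most $(361+o(1))n$. The dual elements outside the $s$ part contribute at most $16n$ to the squared norm. Since $\Lambda^2\le n/(2N^3)$, Lemma 5.3(b) shows that, with probability at least $0.99-o(1)$,

$$\|z^*\|^2\le400n+6\Lambda^2\|He_0\|^2\le(400+0.12R^2)\,n\le R^2n .$$

*Failure.* By (5.5), a returned set $\hat B$ differs from at least one of $B^{+1}$, $B^{-1}$ in $(c_1/2-o(1))\ell$ or more indices. The sign $\tau$ selects such a one with conditional probability at least $1/2$. Since $\gamma n\le(c_1/3+o(1))\ell$, this gives failure in sense (i).

Similarly, $[f^+,f^-]$ is within $o(\sqrt n)$ of $[\sqrt n,0]$ or $[0,\sqrt n]$, according to the sign of $\tau$. The corresponding part of a returned vector is at distance at least $\sqrt{n/2}$ from one of these. This gives failure in sense (ii).

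In either case, failure and the bound $\|z^*\|\le R\sqrt n$ occur together with probability at least $0.49-o(1)$, uniformly over methods. For large $\ell$ this exceeds $1/3$. By averaging, some fixed choice of $U$, $G_j$ and $g_j$ has the same property. ∎

**6. Example and concluding remarks.** A simple example shows that the cube root law is sharp. Take $A=I$, with $d_i$ and $c_i$ uniform on $[0,\sigma]$. Then $x^*=d$, $y^*=0$, and every $y\ge0$ is dual feasible. Put $y_i=d_i$ when $d_i\le\gamma\sigma$, and $y_i=0$ otherwise. As $n\to\infty$, the feasible pair $[d,y]$ has

$$(d,y)\sim\tfrac13\sigma^2\gamma^3n,\qquad|B([d,y])\,\triangle\,B^*|\sim\gamma n .$$

Thus the value of $E$ in Corollary 3.1 can be improved by at most a constant factor.

Remarks:

(1) Section 3 uses the linear structure only through (2.1). Theorem 3.1 therefore holds, with the same constants, when pairs are defined by $[x-d,\,y-c]\in\Gamma$ for any closed monotone set $\Gamma\subset\mathbb R^{2n}$. (The event in Lemma 3.1 is then a countable union of compact sets.) This covers monotone complementarity problems, including those of convex quadratic programming, under the same perturbation.

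(2) The pattern recognized is that of the perturbed problem. Some randomness is indispensable, since the lower bound of Theorem 5.1 grows without limit as $\sigma/R\to0$. The numerical constants have not been optimized and should not be read as practical iteration counts.

(3) Two questions are not settled here. The bound $k_0^2$ for the unaccelerated methods has not been shown to be sharp. Also, Corollary 4.1 bounds the number of column exchanges separating the starting basis from the optimal one, but not the number of pivots which a particular simplex rule will take.

**7. Bibliography**

[1] Aldous, D., and Percus, A. G., "Scaling and universality in continuous length combinatorial optimization", Proc. Nat. Acad. Sci. USA 100, (2003).

[2] Bach, E., Black, A. E., Huiberts, S., and Kafer, S., "Beyond smoothed analysis: analyzing the simplex method by-the-book", arXiv:2510.21613, (2025).

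[3] Beck, A., and Teboulle, M., "A fast iterative shrinkage-thresholding algorithm for linear inverse problems", SIAM J. Imaging Sci. 2, (2009).

[4] Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B., "The gradient complexity of linear regression", Proc. Conf. on Learning Theory, (2020).

[5] Díaz, M., Izquierdo Lehmann, P., Lu, H., and Yang, J., "Active set identification and rapid convergence for degenerate primal-dual problems", arXiv:2602.10436, (2026).

[6] Drusvyatskiy, D., and Lewis, A. S., "Generic nondegeneracy in convex optimization", Proc. Amer. Math. Soc. 139, (2011).

[7] Ledoux, M., and Talagrand, M., "Probability in Banach spaces", Springer, (1991).

[8] Liang, J., Fadili, J., and Peyré, G., "Activity identification and local linear convergence of forward–backward-type methods", arXiv:1503.03703, (2015).

[9] Lu, H., and Yang, J., "On the geometry and refined rate of primal-dual hybrid gradient for linear programming", arXiv:2307.03664, (2023).

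[10] Minty, G. J., "Monotone (nonlinear) operators in Hilbert space", Duke Math. J. 29, (1962).

[11] Nemirovsky, A. S., "Information-based complexity of linear operator equations", J. Complexity 8, (1992).

[12] Nesterov, Yu. E., "A method of solving a convex programming problem with convergence rate $O(1/k^2)$", Soviet Math. Dokl. 27, (1983).

[13] Nutini, J., Schmidt, M., and Hare, W., "'Active-set complexity' of proximal gradient: how long does it take to find the sparsity pattern?", arXiv:1712.03577, (2017).

[14] Pyle, L. D., "The generalized inverse in linear programming: an intersection projection method", Computer Sciences Department Technical Rpt. 13, Purdue U., (1967).

[15] Spielman, D. A., and Teng, S.-H., "Smoothed analysis of interior-point algorithms: termination", arXiv:cs/0301019, (2003).

[16] Xiong, Z., "Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer", arXiv:2410.04043, (2024).

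[17] Ye, Y., "On the finite convergence of interior-point algorithms for linear programming", Math. Programming 57, (1992).
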